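# The Minimax Rate of Doubly Robust Covariate Shift Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting corrects covariate shift at the price of a smaller effective sample. Reddi, Póczos and Smola lowered this price by searching only near the unweighted solution, and proved an excess risk bound of order $m^{-1/4}$. For kernel methods with any convex Lipschitz loss, we give a polynomial-time estimator whose excess risk is at most the product of the error of the unweighted solution and the error of reweighting. The rate is $m^{-1/2}$ in general and $m^{-1}$ when the source and target solutions agree. It needs no model for the labels. Under a capacity condition on the weights it is minimax optimal up to universal constants in large samples. Without that condition it is optimal up to a factor that does not depend on $m$. We also show that knowing a bound on either factor suffices to attain the product, and that no estimator attains it knowing neither.

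## 1. Introduction

A predictor is often trained on one population and used on another. Suppose we have $m$ labeled points with covariates from $q$ and $m$ unlabeled points from $p$, and that labels depend on covariates in the same way under both. Weighting the training losses by $\beta=dp/dq$ gives an unbiased estimate of the target risk $R_p$. The weighted sample, however, behaves like one of size

$$m_{\rm eff}:=m/\chi,\qquad \chi:=\mathbf E_q[\beta^2],$$

and $\beta$ must itself be estimated.

Reddi et al. (2015) proposed to solve the unweighted problem first and to confine the weighted problem to a ball around that solution. Let $\nu_{\rm DR}$ be the distance between the regularized source and target minimizers $f^*_{q,\lambda_q}$ and $f^*_{p,\lambda_p}$. Suppose that the loss is $L$-Lipschitz, the features have norm at most $\kappa$, and $\beta\le\eta$ lies in a reproducing kernel Hilbert space (RKHS) $\mathcal G$. At fixed confidence, their Theorem 4 bounds the excess risk over $f^*_{p,\lambda_p}$ by a multiple of

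$$\frac{\kappa^2L^2}{\lambda'}\Big(\sqrt{\eta\gamma_m}+\frac{\eta}{m^{1/4}}\Big)+\frac{\eta L}{\sqrt m}\big(\kappa\nu'+1+\kappa\nu_q\big). \tag{1}$$

Here $\nu'=\nu_{\rm DR}+O(m^{-1/4})$ is the radius of the ball, $\lambda'$ is the corresponding penalty, and $\nu_q$ bounds the norm of the unweighted solution. The parameter $\gamma_m\asymp m^{-2/(2+\tau)}$ depends on a capacity exponent $\tau$ of $\mathcal G$.

The bound (1) is of order $m^{-1/4}$ for fixed $\lambda'$. It also stays above $\eta L/\sqrt m$ however good the unweighted solution is. For $\|\beta\|_{\mathcal G}\le B$, we replace it by

$$L\kappa\Big(\nu_{\rm DR}+\frac{L\kappa}{\lambda_q\sqrt m}\Big)\Big(\frac1{\sqrt{m_{\rm eff}}}+B\gamma_m\Big). \tag{2}$$

The value $\tau=2$ is always allowed, and gives $\gamma_m\asymp m^{-1/2}$. Our estimator keeps the three-step outline of Reddi et al., with a new third step.

**Step 1: Unweighted estimate.** Minimize the regularized training risk.

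**Step 2: Weights.** Estimate $\beta$ by kernel least squares, and record the directions in which this estimate is uncertain.

**Step 3: Correction.** Run gradient descent in a ball around the unweighted estimate. At the target points, replace the missing derivative of the loss by a forecast. The forecasts need not be accurate. They are chosen so that their errors cancel against the error in the weights.

Our contributions are as follows. (1) We prove a product bound for arbitrary initial estimates and weights (Theorem 1). (2) We derive the rate above for kernel methods, also when $\nu_{\rm DR}$ is unknown (Theorem 2). (3) We prove lower bounds that match it up to constants for $\tau<2$ and large $m$, and up to $\sqrt{\log B}$ for $\tau=2$ (Theorem 3). (4) We prove that no estimator adapts to both factors at once (Theorem 4). The appendix contains the proofs.

### Related Work

Importance weighting for covariate shift goes back to Shimodaira (2000). For known weights, Cortes et al. (2010) gave bounds in terms of $\chi$. Ma et al. (2023) and Feng et al. (2023) obtained sharp kernel rates for well-specified models, with known weights or none. Liu et al. (2026) treat estimated weights in kernel regression, using a source condition on the regression function and a polynomially larger unlabeled sample. Yamamoto & Wainwright (2026) avoid estimating the ratio, with rates that depend on the smoothness of both the regression function and an auxiliary function. We make no assumption of this kind on the labels.

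The closest later results are the doubly robust estimators of Lam et al. (2019), Kato et al. (2023) and Lee & Ma (2025). For well-specified least squares, Lee and Ma bound the excess risk by sampling terms plus the product of the $L^2$ errors of a ratio estimate and a regression estimate. For arbitrary labels the second error need not be small, so such a bound is linear in the error of the weights. In (2) that error, of order $\sqrt{\gamma_m}$, enters squared, and the sampling term is also multiplied by the first factor. For a single target mean, fast remainders and kernel balancing are studied by Newey & Robins (2018) and Hirshberg et al. (2019).

Several of our tools come from other work.

- Bounds that improve with a good reference predictor appear in Kuzborskij & Orabona (2017) and Denevi et al. (2019), where target labels are available.
- Our gradient estimate has the augmented form of Robins et al. (1994), and the forecaster is a variant of defensive forecasting (Vovk et al., 2005).
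- Kim et al. (2022) showed that residuals orthogonal to a class of weights allow transfer to a new population. Testing residuals against the learner's own decision is the idea of Gopalan et al. (2023).
- Selecting a radius by penalized validation is related to Lawrence et al. (2025).
- The lower bounds use moment matching (Wu & Yang, 2019; Zeng et al., 2024) and hide the shift on a large discrete domain (Robins & Ritov, 1997; Ben-David & Urner, 2012).

## 2. Doubly Robust Correction by Forecasting

### 2.1. Problem Formulation

Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable feature map $\phi$ and $\|\phi(x)\|\le\kappa$. The loss $\ell(y,\cdot)$ is nonnegative, convex and $L$-Lipschitz, with right derivative $\ell'$. We write $R_p[f]=\mathbf E_p[\ell(y,f(x))]$, define $R_q$ likewise, and assume both are finite at $f=0$. Set

$$f^*_{q,\lambda_q}:=\operatorname*{argmin}_{f\in\mathcal H}\ R_q[f]+\tfrac{\lambda_q}2\|f\|^2,$$

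and define $f^*_{p,\lambda_p}$ in the same way. As in the kernel analysis of Reddi et al., radii are measured in norm, so $\nu_{\rm DR}=\|f^*_{p,\lambda_p}-f^*_{q,\lambda_q}\|$.

We observe independent samples $(x_i,y_i)\sim q$ and $x_i'\sim p$, each of size $m$. Both are split into three folds of size $n=\lfloor m/3\rfloor$, and points are indexed by $1,\dots,n$ within each fold. The unweighted estimate $\hat f_{q,\lambda_q}$ minimizes $\frac1n\sum_i\ell(y_i,f(x_i))+\frac{\lambda_q}2\|f\|^2$ on the first fold.

### 2.2. Assumptions

**Assumption 1** *The law of $y$ given $x$ is the same under $p$ and $q$, and $\beta=dp/dq$ exists.*

**Assumption 2** *The ratio $\beta$ lies in a separable RKHS $\mathcal G$ whose measurable feature map satisfies $\|\Phi(x)\|\le1$. Moreover $\|\beta\|_{\mathcal G}\le B$, and $\beta\le\eta$ holds $q$-almost surely.*

Since $|\beta(x)|\le B$, we may take $1\le\chi\le\eta\le B$. Let $T=\mathbf E_q[\Phi\otimes\Phi]$ and $d(\gamma)=\operatorname{tr}\big(T(T+\gamma)^{-1}\big)$.

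**Assumption 3** *For some $Q\ge1$ and $\tau\in(0,2]$ we have $d(\gamma)\le Q\gamma^{-\tau/2}$ for all $\gamma\in(0,1]$.*

This always holds with $Q=1$ and $\tau=2$, because $\operatorname{tr}T\le1$. The ratio estimate behind (1) relies on an entropy bound of order $\epsilon^{-\tau}$, with $\tau<2$, for the unit ball of $\mathcal G$ in $L^2(q)$ (Nguyen et al., 2008). That bound implies Assumption 3 with the same $\tau$. Indeed, the ball contains a $j$-dimensional Euclidean ball whose squared radius is the $j$th eigenvalue of $T$, so this eigenvalue is $O(j^{-2/\tau})$.

### 2.3. Estimating Covariate Shift Weights

On the first fold, let $\hat T=\frac1n\sum_i\Phi(x_i)\otimes\Phi(x_i)$. For $\gamma>0$ define

$$\hat\beta:=(\hat T+\gamma)^{-1}\frac1n\sum_i\Phi(x_i'),\qquad \Gamma(x):=(\hat T+\gamma)^{-1/2}\Phi(x). \tag{3}$$

The function $\hat\beta$ is the least-squares estimate of Kanamori et al. (2012). The map $\Gamma$ stretches the directions in which $\hat\beta$ is poorly determined.

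### 2.4. Correcting the Unweighted Estimate

The correction takes a center $f_0\in\mathcal H$, a bounded weight function $w$, and a bounded map $\Gamma$ from $\mathcal X$ to a separable Hilbert space $\mathcal K$. All three may depend on the first fold. Our default is $f_0=\hat f_{q,\lambda_q}$, with $w=\hat\beta$ and $\Gamma$ from (3).

**Forecasting.** In round $i$ we receive a function $s_i:\mathcal X\times\mathcal Y\to[-1,1]$ and a map $\psi_i$ from $\mathcal X$ to the unit ball of a separable Hilbert space $\mathcal E$. Both are determined by earlier rounds. The aim is to estimate the average of $\mathbf E_p[s_i\psi_i]$ over the rounds. Put $\Psi_i(x)=\Gamma(x)\otimes\psi_i(x)$, start from $\theta_1=0$, and compute

$$
\begin{aligned}
\hat s_i(x)&=\operatorname{clip}_{[-1,1]}\big(\langle\theta_i,\Psi_i(x)\rangle/\|\Psi_i(x)\|^2\big),\\
\rho_i&=s_i(x_i,y_i)-\hat s_i(x_i),\\
\theta_{i+1}&=\theta_i+\rho_i\Psi_i(x_i),\\
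G_i&=\hat s_i(x_i')\psi_i(x_i')+w(x_i)\rho_i\psi_i(x_i),
\end{aligned}\tag{4}
$$

with the convention $0/0=0$. The output of the round is $G_i$.

**Descent with a given radius $r$.** Start from $u_1=0\in\mathcal H$. On the second fold, run (4) with $\mathcal E=\mathcal H\oplus\mathbb R$ and

$$f_i=f_0+ru_i,\qquad s_i(x,y)=\frac{\ell'(y,f_i(x))}{L},\qquad \psi_i(x)=\frac{(\phi(x),\,u_i(x))}{\sqrt2\,\kappa}.$$

Let $g_i$ be the $\mathcal H$-component of $G_i$, and let $\alpha_i=(2/\sum_{j\le i}\|g_j\|^2)^{1/2}$. Take $u_{i+1}$ to be the projection of $u_i-\alpha_ig_i$ onto the unit ball, making no move while the sum is zero. Return $\bar f_r=\frac1n\sum_if_i$.

The second coordinate of $\psi_i$ makes the forecast errors cancel against the moving iterate as well as against a fixed comparator.

**Choosing the radius.** Given $r_0>0$, an integer $J\ge0$ and a penalty $\mu$, compute $\bar f_{r_j}$ for $r_j=2^jr_0$, $0\le j\le J$. For each $j$, run (4) on the third fold with $\psi_i\equiv1$ and

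$$s_i(x,y)=\frac{\ell(y,\bar f_{r_j}(x))-\ell(y,f_0(x))}{L\kappa r_j}.$$

Set $\hat\Delta_j=L\kappa r_j\cdot\frac1n\sum_iG_i$. Let $\tilde f$ be the candidate that minimizes $\hat\Delta_j+4L\kappa r_j\mu$.

### 2.5. Examples

For support vector classification, $s_i(x,y)$ is $-y$ when $yf_i(x)<1$ and $0$ when $yf_i(x)>1$. For logistic regression it is $-y/(1+e^{yf_i(x)})$. Quantile and Huber regression are covered in the same way. In every case

$$\langle\theta_i,\Psi_i(x)\rangle=\sum_{j<i}\rho_j\langle\Gamma(x_j),\Gamma(x)\rangle\langle\psi_j(x_j),\psi_i(x)\rangle,$$

so only Gram matrices are needed. The Gram matrix of $\Gamma$ costs $O(m^3)$ operations by the Woodbury identity. Each pass then costs $O(m^2)$.

## 3. Theoretical Analysis

### 3.1. A Metatheorem

Fix $1\le t\le n$ and condition on the first fold. For $b\in\mathcal K$, let $w_b=w+\langle b,\Gamma(\cdot)\rangle$ and

$$\varepsilon_b:=\|\beta-w_b\|_1+(1+\|w_b\|_2)\sqrt{\frac tn}+\|w_b\|_\infty\frac tn+\|b\|\Big(\frac{\|\Gamma\|_2}{\sqrt n}+\frac{\|\Gamma\|_\infty\sqrt t}{n}\Big). \tag{5}$$

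The subscripted norms are those of $L^1(q)$, $L^2(q)$ and $L^\infty(q)$. The vector $b$ describes a repair of the weights. It appears only in the analysis, so it may depend on $p$ and $q$.

**Theorem 1** *Let Assumption 1 hold, and fix any $b\in\mathcal K$.*

*(a) For each $r>0$, with probability at least $1-8e^{-t}$,*

$$R_p[\bar f_r]\le\inf_{\|f-f_0\|\le r}R_p[f]+20L\kappa\,r\,\varepsilon_b .$$

*(b) If $\mu\ge\varepsilon_b$, then with probability at least $1-16(J+1)e^{-t}$, every $f$ with $\|f-f_0\|\le2^Jr_0$ satisfies*

$$R_p[\tilde f]\le R_p[f]+28L\kappa\,\mu\max\{r_0,\,2\|f-f_0\|\}.$$

With $b=0$ the theorem applies to any bounded weight estimate, and its $L^1$ error is multiplied by the radius. If some $b$ gives $w_b=\beta$, that error disappears, and the only cost of the repair is the last term of (5).

### 3.2. Theoretical Analysis for Kernel Methods

It remains to bound the two factors. Define

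$$r_0:=\frac{4L\kappa}{\lambda_q}\sqrt{\frac tn},\qquad \gamma_m:=\Big(\frac{32Qt}{n}\Big)^{2/(2+\tau)},\qquad \varepsilon_m:=2\sqrt{\frac{\chi t}{n}}+B\gamma_m .$$

**Bound A** concerns the unweighted estimator. It is a standard stability bound.

**Lemma 1** *With probability at least $1-2e^{-t}$, we have $\|\hat f_{q,\lambda_q}-f^*_{q,\lambda_q}\|\le r_0$.*

**Bound B** concerns the weights. The repair has norm $O(B\sqrt{\gamma_m})$, and (5) multiplies it by another $O(\sqrt{\gamma_m})$.

**Lemma 2** *Let Assumptions 1–3 hold and let $n\ge32Qt$. Take $w=\hat\beta$ and $\Gamma$ from (3) with $\gamma=\gamma_m$. With probability at least $1-4e^{-t}$ there is a $b$ with $w_b=\beta$ and $\varepsilon_b\le\varepsilon_m$.*

These bounds give our main result.

**Theorem 2** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Use the default inputs with $\gamma=\gamma_m$, and suppose that $n\ge32Qt$ for the value of $t$ given below.*

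*(a) **Known distance.** Let $\nu\ge0$ and $t=\log(14/\delta)$. With probability at least $1-\delta$, every $f$ with $\|f-f^*_{q,\lambda_q}\|\le\nu$ satisfies*

$$R_p[\bar f_{\nu+r_0}]\le R_p[f]+20L\kappa\,(\nu+r_0)\min\{1,\varepsilon_m\}.$$

*The estimator does not use $\chi$, $\eta$ or $B$.*

*(b) **Unknown distance.** Let $t=\log(22(J+1)/\delta)$ and $\mu\ge\varepsilon_m$. With probability at least $1-\delta$, every $f$ with $\|f-f^*_{q,\lambda_q}\|\le(2^J-1)r_0$ satisfies*

$$R_p[\tilde f]\le R_p[f]+56L\kappa\,\big(\|f-f^*_{q,\lambda_q}\|+r_0\big)\,\mu .$$

Part (a) with $f=f^*_{p,\lambda_p}$ and $\nu=\nu_{\rm DR}$ gives (2). We always have $\nu_{\rm DR}\le L\kappa/\lambda_p+L\kappa/\lambda_q$, so $J=O(\log(m+m\lambda_q/\lambda_p))$ suffices in part (b). Not knowing $\nu_{\rm DR}$ therefore adds only an iterated logarithm to $t$.

### 3.3. Lower Bounds

All our lower bounds use one loss and one pair of kernels. Take $\ell(y,u)=L|y-u|$ and $\phi\equiv\kappa$. Let $\mathcal X=\{0\}\cup(\{1,2,\dots\}\times\{\pm1\})$ and, for an orthonormal sequence $\mathbf e_0,\mathbf e_1,\dots$, let

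$$\Phi(0)=\mathbf e_0/\sqrt2,\qquad\Phi(j,z)=(\mathbf e_0+z\mathbf e_j)/\sqrt2 .$$

Fix $\lambda_q>0$. Denote by $\mathcal P(\nu,\eta,B)$ the problems that satisfy Assumptions 1 and 2 and in which $R_p$ has a minimizer $f_p^*$ with $\|f_p^*-f^*_{q,\lambda_q}\|\le\nu$. In the problems we construct, $f^*_p=f^*_{p,\lambda_p}$ for all sufficiently small $\lambda_p$. Estimators may be randomized and may know every parameter of the class.

**Theorem 3** *Let $\nu\ge0$ and $2\le\eta\le B$, and let $\hat f$ be any estimator.*

*(a) Let $\delta<1/4$, $t=\log\frac1{4\delta}$ and $m\ge\eta t$. There is a problem in $\mathcal P(\nu,\eta,B)$, with $\chi=\eta$ and $d(\gamma)\le2$ for all $\gamma$, on which*

$$R_p[\hat f]-R_p[f_p^*]\ge\frac{L\kappa}{16}\Big(\nu+\frac{L\kappa}{\lambda_q}\sqrt{\frac tm}\Big)\sqrt{\frac{\eta t}m}$$

*with probability greater than $\delta$. This holds even if both covariate distributions are known.*

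*(b) There are universal constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ there is a problem in $\mathcal P(\nu,2,B)$ on which*

$$R_p[\hat f]-R_p[f_p^*]\ge cL\kappa\Big(\nu+\frac{L\kappa}{\lambda_q\sqrt m}\Big)\min\Big\{1,\frac B{\sqrt{m\log B}}\Big\}$$

*with probability at least $1/4$.*

Each part of Theorem 2 is given a bound on one factor and adapts to the other. One might hope for a single estimator that succeeds whenever either factor is small. The next theorem rules this out.

**Theorem 4** *For every $m$ and every estimator $\hat f$, there is a problem in*

$$\mathcal P(0,2,\infty)\ \cup\ \mathcal P(L\kappa/\lambda_q,\,2,\,2)$$

*on which $R_p[\hat f]-R_p[f_p^*]\ge L^2\kappa^2/(25\lambda_q)$ with probability at least $2/5$.*

By Theorem 2(a), each of these two classes alone admits excess risk $O(L^2\kappa^2/(\lambda_q\sqrt m))$. On their union, no estimator is even uniformly consistent.

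### Discussion on the Generalization Bounds

Let $\tau<2$, $Q\ge2$, $2\le\eta\le B$ and $\delta\le1/8$. Once $m\ge C(B,Q,\tau)\log(1/\delta)$, the term $B\gamma_m$ is at most $\sqrt{t/n}$. Theorems 2(a) and 3(a) then show that the best bound valid with probability $1-\delta$ under our assumptions is

$$L\kappa\Big(\nu+\frac{L\kappa}{\lambda_q}\sqrt{\frac{\log(1/\delta)}m}\Big)\sqrt{\frac{\eta\log(1/\delta)}m},$$

up to universal constants. Knowing the weights would not improve it. For $\tau=2$ and fixed confidence, Theorems 2(a) and 3(b) differ by a factor $O(\sqrt{\log B})$. In that case unknown weights have a real cost, nearly linear in $B$, even when $m_{\rm eff}\ge m/2$.

The same proofs show when centering helps. Suppose we also know that $\|f_p^*\|\le\nu_p$. The first factor then becomes $\min\{\nu_p,\nu+r_0\}$. For the upper bound, use Theorem 1 with $f_0=0$ and $r=\nu_p$ when that radius is smaller. For the lower bounds, cap the label size $a$ in Appendix D at $\nu_p$. So the condition $\nu_{\rm DR}\ll\nu_p$ of Reddi et al. does not by itself give a worst-case gain. One also needs $r_0\ll\nu_p$, which at fixed confidence means $\lambda_q\gg L\kappa/(\nu_p\sqrt m)$.

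## 4. Conclusion

The cost of correcting an unweighted solution is its distance from the target solution times the error of reweighting. Forecasting the derivative of the loss attains this product with estimated weights and arbitrary labels, provided a bound on one factor is known.

Our upper bounds concern the new estimator, which we have not tested empirically. The lower bounds are worst-case statements, and particular losses or kernels may allow faster rates. We leave open the factor $\sqrt{\log B}$ at $\tau=2$, the optimality of the lower-order term for $\tau<2$, and the iterated logarithm in Theorem 2(b).

## Appendix

The upper bounds use Bernstein's inequality for martingales in a separable Hilbert space (Pinelis, 1994, Theorem 3.4), in the following form. Let $V_1,\dots,V_n$ be adapted, with $\|V_i\|\le M$ and $\mathbf E_{i-1}\|V_i\|^2\le v$. With probability at least $1-2e^{-t}$,

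$$\Big\|\frac1n\sum_i(V_i-\mathbf E_{i-1}V_i)\Big\|\le\sqrt{\frac{2vt}n}+\frac{2Mt}n. \tag{6}$$

Applying (6) to the scalars $\|V_i\|^2$ shows that, with the same probability,

$$\frac1n\Big(\sum_i\|V_i\|^2\Big)^{1/2}\le\sqrt{\frac vn}+\frac{M\sqrt{2t}}n. \tag{7}$$

### A. Metatheorem

**Lemma 3** *For every data sequence, the forecaster (4) satisfies $\|\theta_{n+1}\|^2\le\sum_i\|\Gamma(x_i)\|^2$.*

**Proof** Fix a round and write $\Psi=\Psi_i(x_i)$, $s=s_i(x_i,y_i)$ and $\hat s=\hat s_i(x_i)$. If $\Psi=0$, then $\theta$ does not change. Otherwise let $c=\langle\theta_i,\Psi\rangle/\|\Psi\|^2$.

We have $\rho_ic\le\rho_i\hat s$. This is an equality if $|c|\le1$. If $c>1$, then $\hat s=1$ and $\rho_i\le0$, and the case $c<-1$ is symmetric. Hence

$$\|\theta_{i+1}\|^2-\|\theta_i\|^2=\|\Psi\|^2(2\rho_ic+\rho_i^2)\le\|\Psi\|^2(s^2-\hat s^2)\le\|\Gamma(x_i)\|^2 .$$

Summing over $i$ proves the claim. ■

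**Lemma 4** *Fix $b\in\mathcal K$. With probability at least $1-8e^{-t}$,*

$$\Big\|\frac1n\sum_i\big(G_i-\mathbf E_p[s_i\psi_i]\big)\Big\|\le4\varepsilon_b\qquad\text{and}\qquad\frac1n\Big(\sum_i\|G_i\|^2\Big)^{1/2}\le3\varepsilon_b .$$

**Proof** Let $D_i(x,y)=(s_i(x,y)-\hat s_i(x))\psi_i(x)$. This function is determined by earlier rounds, and $\|D_i\|\le2$. Assumption 1 gives $\mathbf E_p[D_i]=\mathbf E_q[\beta D_i]$. Therefore

$$
\begin{aligned}
G_i-\mathbf E_p[s_i\psi_i]={}&\big(\hat s_i(x_i')\psi_i(x_i')-\mathbf E_p[\hat s_i\psi_i]\big)+\big(w_b(x_i)D_i(x_i,y_i)-\mathbf E_q[w_bD_i]\big)\\
&+\mathbf E_q[(w_b-\beta)D_i]-\langle b,\Gamma(x_i)\rangle\rho_i\psi_i(x_i).
\end{aligned}
$$

The first two terms are martingale differences. By (6) and $t\le n$, their averages have norms at most

$$4\sqrt{t/n}\qquad\text{and}\qquad2\|w_b\|_2\sqrt{2t/n}+4\|w_b\|_\infty t/n .$$

The third term has norm at most $2\|\beta-w_b\|_1$. For the fourth, every $v\in\mathcal E$ satisfies

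$$\Big\langle\sum_i\langle b,\Gamma(x_i)\rangle\rho_i\psi_i(x_i),\,v\Big\rangle=\langle\theta_{n+1},b\otimes v\rangle .$$

By Lemma 3 and (7), the average of the fourth term thus has norm at most $\|b\|\big(\|\Gamma\|_2/\sqrt n+\|\Gamma\|_\infty\sqrt{2t}/n\big)$. The four bounds add up to at most $4\varepsilon_b$.

For the second claim, note that $\|G_i\|\le1+2|w_b(x_i)|+2\|b\|\|\Gamma(x_i)\|$. Apply the triangle inequality in $\mathbb R^n$, and then (7) to $w_b(x_i)$ and $\Gamma(x_i)$. Since $t\ge1$, the result is at most $2\sqrt2\,\varepsilon_b$.

We used four events in all, each failing with probability at most $2e^{-t}$. ■

**Proof of Theorem 1**

(a) Let $f=f_0+ru$ with $\|u\|\le1$, and let $S_i=\sum_{j\le i}\|g_j\|^2$. We begin with the usual regret bound for adaptive step sizes (cf. Auer et al., 2002). Rounds with $S_i=0$ contribute nothing. In the other rounds, nonexpansiveness of the projection gives

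$$\langle g_i,u_i-u\rangle\le\frac{\|u_i-u\|^2-\|u_{i+1}-u\|^2}{2\alpha_i}+\frac{\alpha_i}2\|g_i\|^2 .$$

The step sizes are nonincreasing, $\|u_i-u\|\le2$, and $\sum_i\|g_i\|^2/\sqrt{S_i}\le2\sqrt{S_n}$. Hence

$$\sum_i\langle g_i,u_i-u\rangle\le2\sqrt{2S_n}. \tag{8}$$

Let $v=(-u,1)$, so that $\|v\|\le\sqrt2$. Since $G_i$ is a linear combination of values of $\psi_i$, it equals $(g_i,\langle g_i,u_i\rangle)$. Thus $\langle G_i,v\rangle=\langle g_i,u_i-u\rangle$ and $\|g_i\|\le\|G_i\|$. By convexity of the loss,

$$R_p[f_i]-R_p[f]\le Lr\,\mathbf E_p\big[s_i(x,y)(u_i(x)-u(x))\big]=\sqrt2L\kappa r\,\langle\mathbf E_p[s_i\psi_i],v\rangle .$$

Average over $i$, and apply Jensen's inequality, (8) and Lemma 4. This gives

$$R_p[\bar f_r]-R_p[f]\le\sqrt2L\kappa r\big(2\sqrt2\cdot3\varepsilon_b+\sqrt2\cdot4\varepsilon_b\big)=20L\kappa r\varepsilon_b .$$

The event of Lemma 4 does not depend on $f$, which proves (a).

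(b) Apply (a) to each radius. Conditionally on the first two folds, apply Lemma 4 to each validation pass. Its function $s_i$ takes values in $[-1,1]$ because $\|\bar f_{r_j}-f_0\|\le r_j$. With probability at least $1-16(J+1)e^{-t}$, part (a) holds for every $j$ and

$$\big|\hat\Delta_j-(R_p[\bar f_{r_j}]-R_p[f_0])\big|\le4L\kappa r_j\mu\quad\text{for every }j .$$

The selection rule then gives $R_p[\tilde f]\le R_p[\bar f_{r_j}]+8L\kappa r_j\mu$ for every $j$. Take the smallest $j$ with $r_j\ge\|f-f_0\|$. It satisfies $r_j\le\max\{r_0,2\|f-f_0\|\}$, and (a) completes the proof. ■

### B. Unweighted Estimator

**Proof of Lemma 1**

Write $f^*=f^*_{q,\lambda_q}$. The general representer theorem (Steinwart & Christmann, 2008, Theorem 5.8) provides a measurable $s^*(x,y)\in\partial\ell(y,f^*(x))$ with $\mathbf E_q[s^*\phi]+\lambda_qf^*=0$. It follows that

$$\frac1n\sum_is^*(x_i,y_i)\phi(x_i)-\mathbf E_q[s^*\phi]$$

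is a subgradient of the regularized empirical risk at $f^*$. By (6), its norm is at most $4L\kappa\sqrt{t/n}$ with probability at least $1-2e^{-t}$. The regularized empirical risk is $\lambda_q$-strongly convex, so this norm bounds $\lambda_q\|\hat f_{q,\lambda_q}-f^*\|$. ■

### C. Generalization Bounds with Estimated Weights

**Proof of Lemma 2**

Write $\gamma=\gamma_m\le1$, $d=d(\gamma)$, $A=T+\gamma$ and $\hat A=\hat T+\gamma$. The definition of $\gamma_m$ gives

$$n\gamma=32tQ\gamma^{-\tau/2}\ge32t\max\{1,d\}. \tag{9}$$

The operator $(A^{-1/2}\Phi(x_i))\otimes\Phi(x_i)$ has Hilbert–Schmidt norm at most $\gamma^{-1/2}$ and second moment at most $d$. The vector $A^{-1/2}\Phi(x_i')$ has norm at most $\gamma^{-1/2}$ and second moment at most $Bd$. Also $\mathbf E_p[\Phi]=T\beta$. Let $\bar\Phi=\frac1n\sum_i\Phi(x_i')$. By (6) and (9), with probability at least $1-4e^{-t}$,

$$\|A^{-1/2}(\hat T-T)\|\le\tfrac12\sqrt\gamma,\qquad\|A^{-1/2}(\bar\Phi-T\beta)\|\le\tfrac12\sqrt{B\gamma}.$$

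The first bound implies $\|A^{-1/2}(\hat T-T)A^{-1/2}\|\le\frac12$, and hence $\hat A^{-1}\preceq2A^{-1}$.

Let $b=\hat A^{1/2}(\beta-\hat\beta)$. Then $\langle b,\Gamma(x)\rangle=\beta(x)-\hat\beta(x)$, so $w_b=\beta$. Moreover

$$b=\hat A^{-1/2}\big[(\hat T-T)\beta+(T\beta-\bar\Phi)+\gamma\beta\big],$$

which gives $\|b\|\le(\sqrt2+1)B\sqrt\gamma\le\frac52B\sqrt\gamma$.

Next, $\|\Gamma\|_2^2\le2d$ and $\|\Gamma\|_\infty\le\gamma^{-1/2}$. By (9), the last term of (5) is at most $\frac52(\frac14+\frac1{32})B\gamma=\frac{45}{64}B\gamma$, and the third is at most $B\gamma/32$. The first term vanishes, and the second is at most $2\sqrt{\chi t/n}$. ■

**Proof of Theorem 2**

The events of Lemmas 1 and 2 depend only on the first fold, and together they fail with probability at most $6e^{-t}$. On these events $\varepsilon_b\le\varepsilon_m$, and $\|f-f_0\|\le\|f-f^*_{q,\lambda_q}\|+r_0$ for all $f$. Now apply Theorem 1 conditionally on the first fold.

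The total failure probabilities are at most $14e^{-t}$ and $22(J+1)e^{-t}$. The minimum with $1$ in part (a) is justified because the risks of two functions in a ball of radius $r$ differ by at most $2L\kappa r$. ■

### D. Lower Bounds

Dividing the labels by $\kappa$ and the objective by $L\kappa$ reduces the problem to $L=\kappa=1$, with regularization $\lambda=\lambda_q/(L\kappa)$. A predictor is then a real number.

All our labels lie in $\{-a,a\}$ for some $a>0$. Write $\bar y_p=\mathbf E_p[y]/a$ and $\bar y_q=\mathbf E_q[y]/a$. Then

$$R_p[f]=\max\{a,|f|\}-\bar y_p\operatorname{clip}_{[-a,a]}(f),$$

and likewise for $q$. When $\bar y_p\ne0$, it follows that

$$f_p^*=a\operatorname{sign}\bar y_p,\qquad f^*_{q,\lambda_q}=\min\{a,|\bar y_q|/\lambda\}\operatorname{sign}\bar y_q, \tag{10}$$

$$R_p[f]-R_p[f_p^*]\ge a|\bar y_p|\quad\text{whenever }f\bar y_p\le0. \tag{11}$$

In particular, $|f_p^*-f^*_{q,\lambda_q}|\le\nu$ whenever $\bar y_p$ and $\bar y_q$ have the same sign and $a\le\nu+|\bar y_q|/\lambda$.

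**Proof of Theorem 3(a)**

Let $q(1,+1)=1/\eta$ and $q(1,-1)=1-1/\eta$, and let $p$ be the point mass at $(1,+1)$. Then $\beta=\langle\eta(\mathbf e_0+\mathbf e_1)/\sqrt2,\Phi\rangle$, so $\|\beta\|_{\mathcal G}\le\eta$ and $\chi=\eta$. The operator $T$ has rank two, so $d(\gamma)\le2$.

Put $\epsilon_0=\frac14\sqrt{t/m}$, $\epsilon_1=\frac14\sqrt{\eta t/m}\le\frac14$ and $a=\nu+\epsilon_0/\lambda$. For $\sigma\in\{\pm1\}$, let $y/a$ have mean $\sigma\epsilon_1$ at $(1,+1)$ and mean $\sigma\epsilon_0$ at $(1,-1)$. Then $\sigma\bar y_p=\epsilon_1$ and $\sigma\bar y_q\ge\epsilon_0$, so both problems belong to the class.

For $\epsilon\le\frac14$, the Kullback–Leibler divergence between random signs with means $\pm\epsilon$ is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. The divergence between the two data distributions is therefore at most

$$3m(\epsilon_0^2+\epsilon_1^2/\eta)=3t/8 .$$

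Every test between two laws at divergence $D$ errs under one of them with probability at least $e^{-D}/4$ (Tsybakov, 2009, Theorem 2.2). So for one value of $\sigma$, we have $\sigma\hat f\le0$ with probability greater than $e^{-t}/4=\delta$. By (11), the excess risk is then at least $a\epsilon_1$. ■

For part (b) we spread the shift over many rare sites. The following lemma supplies their masses.

**Lemma 5** *Let $K\ge1$ be an integer, $U>0$ and $\zeta_*=U/(4K^2)$. There is a random pair $(\zeta,\omega)\in[0,U]\times\{\pm1\}$ with*

$$\mathbf E[\zeta]\le\zeta_*,\qquad\mathbf E[\omega\zeta]=\zeta_*/2,\qquad\mathbf E[\omega\zeta^j]=0\quad(2\le j\le K+1).$$

**Proof** Let $P$ be a polynomial of degree at most $K$. Markov's polynomial inequality states that $\sup_{[0,U]}|P'|\le(2K^2/U)\sup_{[0,U]}|P|$. Hence

$$\sup_{[0,U]}|P|\le\sup_{[\zeta_*,U]}|P|+\tfrac12\sup_{[0,U]}|P|,$$

and so $|P(0)|\le2\sup_{[\zeta_*,U]}|P|$.

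By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi=\pi_+-\pi_-$ on $[\zeta_*,U]$, of total variation at most $2$, with $\int P\,d\pi=P(0)$ for all such $P$. Give $(d\zeta,\pm1)$ the mass $\frac{\zeta_*}{2\zeta}\pi_\pm(d\zeta)$. The total is at most $1$, and we place the remainder at $(0,+1)$. Then $\mathbf E[\zeta]\le\zeta_*$, and $\mathbf E[\omega\zeta^j]=\frac{\zeta_*}2\int\zeta^{j-1}d\pi$ for $j\ge1$. ■

**Proof of Theorem 3(b)**

We may assume $B\le m$, since the class grows with $B$ and the minimum in the claim equals $1$ at $B=m$. Set

$$K=\lceil2\log_2B\rceil,\qquad U=\frac K{32},\qquad\zeta_*=\frac1{128K},\qquad k=\frac m{\zeta_*},$$

$$h=\min\Big\{1,\frac B{2\sqrt k}\Big\},\qquad\epsilon_0=\frac1{16\sqrt m},\qquad a=\nu+\frac{\epsilon_0}{2\lambda}.$$

*The priors.* For $1\le j\le k$, draw independent pairs $(\zeta_j,\omega_j)$ from Lemma 5 and independent uniform signs $\xi_j$. Let $Z=2m+\sum_j\zeta_j$. For $\sigma\in\{\pm1\}$, define

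$$q(0)=\frac{2m}Z,\qquad q(j,z)=\frac{\zeta_j}{2Z},\qquad\beta(0)=1,\qquad\beta(j,z)=1+\sigma h\omega_j\xi_jz .$$

Then $p=\beta q$ is a probability distribution and $\beta\le2$. The coefficient vector of $\beta$ is $\sqrt2(\mathbf e_0+\sigma h\sum_j\omega_j\xi_j\mathbf e_j)$, so $\|\beta\|_{\mathcal G}^2\le2+2kh^2\le B^2$.

The label at $(j,z)$ is $a\xi_jz$. At the point $0$, the sign $y/a$ has mean $\sigma\epsilon_0$. Thus

$$\sigma\bar y_q=\frac{2m\epsilon_0}Z,\qquad\sigma\bar y_p=\frac{2m\epsilon_0+h\sum_j\omega_j\zeta_j}Z .$$

Call a draw good if $\sum_j\zeta_j\le2m$ and $\sum_j\omega_j\zeta_j\ge m/4$. The first sum has mean at most $m$ and the second has mean $m/2$. Both have variance at most $kU\zeta_*=mU$. By Chebyshev's inequality, a draw is good with probability at least $1-17U/m$. A good draw has $\sigma\bar y_q\ge\epsilon_0/2$ and $\sigma\bar y_p\ge h/16$, so it lies in $\mathcal P(\nu,2,B)$.

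*Poisson sampling.* Let the two sample sizes be independent Poisson variables of mean $Z$. Since $Z\ge2m$, both are at least $m$ except with probability $4/m$. When they are, apply $\hat f$ to $m$ randomly chosen and randomly ordered points from each sample. Otherwise output $0$. Under either prior, the observations at the sites $0,1,\dots,k$ are now independent.

For discrete laws, put

$$H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2,\qquad\Lambda(P,P')=\sum\frac{(P-P')^2}{P+P'} .$$

We use three standard facts: $H^2\le\Lambda\le2H^2$, the quantity $H^2$ is subadditive over independent coordinates, and total variation is at most $H$. Random signs with means $\pm h$ have $\Lambda=2h^2$.

*One site.* Fix $j\ge1$ and drop it from the notation. Given $\zeta$, the source and target counts $N$ and $N'$ are independent Poisson variables of mean $\zeta$. On the event $N=0$, the observations have the same law under both values of $\sigma$, because $\sigma\xi$ is uniform.

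If $N\ge1$, the labels reveal $\xi$. The sign $\xi$ and the source values of $z$ are uniform under both hypotheses. The products of $\xi$ with the target values of $z$ are, given $\omega$, independent signs with mean $\sigma\omega h$. Let $W_\pm$ be the law of $N'$ independent signs with mean $\pm h$, and let

$$c_\pm=\frac{\mathbf E[\mathbf 1\{\omega=\pm1\}e^{-2\zeta}\zeta^{N+N'}]}{N!\,N'!}.$$

Apart from the common uniform factor, the two probabilities are $c_+W_++c_-W_-$ and $c_+W_-+c_-W_+$. Their difference is $(c_+-c_-)(W_+-W_-)$, and their sum is $(c_++c_-)(W_++W_-)$. Since $\Lambda(W_+,W_-)\le4N'h^2$, the site contributes

$$H^2_{\rm site}\le4h^2\sum_{N,N'\ge1}N'|c_+-c_-|\le4h^2\sum_{i\ge1}\frac{2^i}{i!}\big|\mathbf E[\omega\zeta^{i+1}e^{-2\zeta}]\big| .$$

The last step groups the terms with $N+N'=i+1$.

Now expand $e^{-2\zeta}=\sum_l(-2\zeta)^l/l!$. The moment $\mathbf E[\omega\zeta^{i+l+1}]$ vanishes for $1\le i+l\le K$. Otherwise its absolute value is at most $\zeta_*U^{i+l}$. Using $j!\ge(j/e)^j$, we obtain

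$$H^2_{\rm site}\le4h^2\zeta_*\sum_{j>K}\frac{(4U)^j}{j!}\le4h^2\zeta_*\sum_{j>K}(e/8)^j\le4h^2\zeta_*2^{-K}.$$

*All sites.* We have $4kh^2\le B^2\le2^K$ and $K\ge2$. So the sites $1,\dots,k$ together contribute at most $\zeta_*\le1/256$. The point $0$ receives $2m$ labels on average and contributes at most $2m\cdot2\epsilon_0^2=1/64$. The total variation between the two mixtures is therefore at most $\sqrt{5/256}<1/7$.

Averaged over $\sigma$ and the prior, the output satisfies $\sigma\hat f\le0$ with probability at least $3/7$. Since $U=O(\log m)$, there is a universal $m_0$ such that $(17U+4)/m\le1/7$ for $m\ge m_0$. Given the problem and sufficiently large Poisson sizes, the subsamples are ordinary iid samples of size $m$. Hence on some good problem, $\sigma\hat f\le0$ has probability at least $2/7$.

By (11), the excess risk is then at least $ah/16$. Since $k=128Km=O(m\log B)$, this is the claimed bound. ■

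**Proof of Theorem 4**

Let $a=1/(5\lambda)$ and $k=20m^2$. Let $q$ give mass $1/5$ to each of $0$, $(1,+1)$ and $(1,-1)$, and mass $1/(5k)$ to each $(j,z)$ with $2\le j\le k+1$. The label is $a$ at $0$, $az$ at $(1,z)$, and $a\xi_jz$ at $(j,z)$, where the $\xi_j$ are independent uniform signs. Then $\bar y_q=1/5$, and (10) gives $f^*_{q,\lambda_q}=a$.

Consider two targets, both with $\beta(0)=1$ and $\beta(1,z)=1-z$.

- In the first, $\beta(j,z)=1$ for $j\ge2$. Then $\|\beta\|_{\mathcal G}\le2$, $\bar y_p=-1/5$ and $f_p^*=-a$. The problem lies in $\mathcal P(1/\lambda,2,2)$.
- In the second, $\beta(j,z)=1+\xi_jz$ for $2\le j\le k+1$. Then $\bar y_p=1/5$ and $f_p^*=a$. The problem lies in $\mathcal P(0,2,\infty)$.

The site indices of the $2m$ observations have the same law in both cases. With probability at least $1-2m^2/k=9/10$, no site $j\ge2$ occurs twice. Given such indices, the data have the same law in both cases after averaging over $\xi$. This is because each target value of $z$ at those sites is a uniform sign independent of all other observations.

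The two mixtures are thus within total variation $1/10$. So either $\hat f\ge0$ has probability at least $9/20$ under the first, or $\hat f\le0$ has probability at least $9/20$ under the second. The same then holds for some fixed $\xi$. By (11), the excess risk on that event is at least $a/5=1/(25\lambda)$. ■
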